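\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ds}{\partial^{\mathrm{s}}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\Li}{Li}

\title{Generalized Derivatives for the Bilateral Obstacle Problem with Arbitrary Control Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the solution operator of a bilateral obstacle problem whose source term is a continuously differentiable function of the control. Rauls and Ulbrich found two Bouligand generalized derivatives of this operator when the control operator is increasing, the differential operator is T-monotone and the obstacles are uniformly separated. Their formulas fail for nonmonotone control operators. We construct Bouligand generalized derivatives for every continuously differentiable control operator on any Banach space, every coercive operator and arbitrary obstacles. They solve Dirichlet problems on quasi-open sets that are read off from directional derivatives, and they include the two known elements. More generally, the generalized differential of the linearized problem is contained in that of the original problem. We prove equality, and describe the entire differential, for generic finite dimensional controls in space dimension at least two and, in the strong operator topology, under a unique continuation condition. The results extend to nonlinear state operators and to controls in the coefficients.
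\end{abstract}

\noindent{\small\textbf{Key words---} bilateral obstacle problem, Bouligand generalized differential, lexicographic derivative, Mosco convergence}

\noindent{\small\textbf{AMS subject classifications---} 47J20, 49J40, 49J52, 49K40}

\section{Introduction}

This paper concerns the solution operator $S_f\colon u\mapsto y$ of the bilateral obstacle problem
\begin{equation}\label{BOP}
y\in K,\qquad \la Ly-f(u),z-y\ra\ge 0\quad\forall\,z\in K,
\end{equation}
where
\[
K:=\{z\in H_0^1(\Omega)\mid \psi\le z\le\varphi\text{ q.e.\ in }\Omega\}.
\]
We write $V:=H_0^1(\Omega)$ and $V^*:=H^{-1}(\Omega)$. Our only standing hypothesis is the following.

\begin{assumption}
The set $\Omega\subseteq\R^d$ is open and bounded. The operator $L\in\mathcal L(V,V^*)$ satisfies $\la Lz,z\ra\ge\alpha\|z\|^2$ for some $\alpha>0$ and all $z\in V$. The obstacles $\psi,\varphi\colon\Omega\to[-\infty,\infty]$ are arbitrary functions with $K\ne\emptyset$. Finally, $U$ is a real Banach space and $f\colon U\to V^*$ is continuously Fr\'echet differentiable.
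\end{assumption}

Bundle methods for the optimal control of \eqref{BOP}, such as that of \cite{HU}, need a subgradient at each iterate. Any element of the Bouligand generalized differential $\partial S_f(u)$, that is, any limit of G\^ateaux derivatives, provides one. The directional differentiability of $S_f$ goes back to Mignot \cite{Mignot} and Haraux \cite{Haraux}. For one obstacle, $L=-\Delta$ and $f=\operatorname{id}$ on $V^*$, the generalized differential was determined by Rauls and Wachsmuth \cite{RW}, who note that control operators with smaller range are hard to treat by their approach. Later work connects the differential on $V^*$ with Newton derivatives \cite{CW1,CW2} and with penalization \cite{AW}. It cannot simply be composed with $f'(u)$, because the Bouligand differential obeys no such chain rule.

For control operators with small range, the strongest results we know are due to Rauls and Ulbrich, see \cite{RU1} for one obstacle and \cite{RU2} for two. Let $R_D$ be the solution operator of the Dirichlet problem for $L$ on a quasi-open set $D$, and let $I$ be the inactive set at $u$. Let $P$ and $N$ be the unions of $I$ with the weakly active set of the lower and of the upper obstacle, respectively. The main theorem \cite[Thm.~6.2]{RU2} states that $R_Pf'(u)$ and $R_Nf'(u)$ belong to $\partial S_f(u)$. It assumes that
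\begin{itemize}
\item $U$ is separable and ordered, and densely contains an ordered Banach space whose positive cone has interior points,
\item $f$ is increasing and $L$ is strictly T-monotone,
\item $\psi,\varphi\in H^1(\Omega)\cap L^\infty(\Omega)$ and $\varphi-\psi\ge c>0$.
\end{itemize}
This excludes, for instance, a single actuator whose profile changes sign. In that case both formulas can be wrong, and no domain chosen from the state and the residual alone works for all $f$, see Example~\ref{ex:fail}.

We remove all of these assumptions by letting the domain depend on the directional derivatives of $S_f$. In its simplest form, our main result, Theorem~\ref{thm:main}, says that at every $u\in U$ and for all $h$ in a residual subset of $U$,
\[
R_{D(h)}f'(u)\in\ds S_f(u),\qquad D(h):=I\cup\{S_f'(u;h)\ne0\}.
\]
Here $\ds S_f(u)\subseteq\partial S_f(u)$ consists of the limits in the strong operator topology. An iterated version of the formula needs no generic choice, reproduces any one prescribed directional derivative, and ends after $m$ steps if $\dim U=m$. It contains the theorem of Rauls and Ulbrich as a special case (Corollary~\ref{cor:mono}). Both versions come from the inclusion
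\begin{equation}\label{incl}
\ds\big(S_f'(u;\cdot)\big)(0)\subseteq\ds S_f(u).
\end{equation}
Its left-hand side is the largest set of generalized derivatives that can be inferred from $L$, $P$, $N$ and $f'(u)$ (Remark~\ref{rem:sharp}). The inclusion can be strict. We prove that it is an equality under a unique continuation condition (Theorem~\ref{thm:trans}), and for generic $f'(u)$ if $\dim U<\infty$ and $d\ge2$ (Theorem~\ref{thm:finite}).

Several ideas are borrowed. From \cite{RU1,RU2} we take the plan of writing G\^ateaux derivatives as Dirichlet problems and passing to the limit in the domains. Iterated directional derivatives are Nesterov's lexicographic derivatives \cite{Nesterov}. For piecewise smooth maps in finite dimensions, the analogue of \eqref{incl} is known \cite{PR}, and Khan and Barton \cite{KB} showed that lexicographic derivatives are Bouligand derivatives. Those results rely on finitely many smooth selections, which $S_f$ need not have. Our substitute, both for these selections and for the monotone sequences of \cite{RU2}, is Theorem~\ref{thm:mosco}. It controls the active sets along any sequence of source terms that has a limiting direction.

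Section~\ref{sec:def} fixes the terminology, and Section~\ref{sec:prop} describes the critical cone in a form that can be iterated. Section~\ref{sec:mosco} proves the convergence of the domains and deduces that $S_f$ is generically G\^ateaux differentiable. The main theorem follows in Section~\ref{sec:main} and the cases of equality in Section~\ref{sec:entire}. Section~\ref{sec:cons} treats subgradients and nonlinear state operators.

\section{Basic Definitions and Results}\label{sec:def}

We set $z_\pm:=\max(\pm z,0)$ and write $W_+$ for the nonnegative elements of $W\subseteq V$. The operations $\max$ and $\min$ are continuous on $V\times V$. They preserve boundedness, so by Rellich's theorem they are also weakly sequentially continuous. A set is \emph{residual} if it contains a dense $G_\delta$ set.

\subsection{Capacity Theory and Ideals}

We use the notions of capacity theory as in \cite[Sect.~2.1]{RU2}. Elements of $V$ are identified with their quasi-continuous representatives, and relations between subsets of $\Omega$ hold up to capacity zero. For quasi-open $D\subseteq\Omega$, the space $H_0^1(D)$ consists of the $z\in V$ that vanish q.e.\ outside $D$. The letter $D$ always denotes a quasi-open set.

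\begin{definition}
A subspace $W\subseteq V$ is an \emph{ideal} if $w\in W$, $z\in V$ and $|z|\le|w|$ imply $z\in W$. A nonempty closed set $M\subseteq V$ is a \emph{box} if $a,b\in M$, $z\in V$ and $\min(a,b)\le z\le\max(a,b)$ imply $z\in M$.
\end{definition}

\begin{lemma}\label{lem:cap}
\begin{enumerate}
\item If $z_n\to z$ in $V$, then a subsequence converges to $z$ q.e.
\item Every quasi-open set equals $\{w>0\}$ for some $w\in V_+$. In particular, $H_0^1(D_1)\subseteq H_0^1(D_2)$ if and only if $D_1\subseteq D_2$.
\item The closed ideals of $V$ are exactly the spaces $H_0^1(D)$.
\item If $W_n$ are ideals, then $\Li W_n:=\{z\mid\dist(z,W_n)\to0\}$ is a closed ideal.
\item $H_0^1(D_1)+H_0^1(D_2)$ is dense in $H_0^1(D_1\cup D_2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For 1.\ see \cite[Lem.~6.52]{BS}, and for 2.\ see \cite[Lem.~3.6]{HW}. By \cite[Thm.~1]{Stollmann}, a closed ideal consists of all functions that vanish q.e.\ on some fixed set. This gives 3.\ with $D=\bigcup_j\{w_j\ne0\}$, where $(w_j)$ is dense in the ideal.

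Put $\tau(z,w):=\max(-|w|,\min(z,|w|))$. The set $\Li W_n$ is a closed subspace. If $W_n\ni w_n\to w$ and $|z|\le|w|$, then $W_n\ni\tau(z,w_n)\to z$. This proves 4., and in particular the closure of an ideal is an ideal. If $|z|\le|w_1+w_2|$, then $|z-\tau(z,w_1)|\le|w_2|$, so the sum of two ideals is an ideal. Now 5.\ follows from 2.\ and 3.
\end{proof}

Boxes are convex, and $K$ is a box. We use no other property of $K$, so constraints imposed almost everywhere are covered as well. For a box $M$ and $\zeta\in V^*$, let $S_M(\zeta)$ be the unique $y\in M$ with $\la Ly-\zeta,z-y\ra\ge0$ for all $z\in M$. The map $S_M$ is Lipschitz continuous with constant $1/\alpha$, see \cite[Ch.~II]{KS}, and $S_f=S_K\circ f$. The operator $R_D:=S_{H_0^1(D)}$ is linear with $\|R_D\|\le1/\alpha$. It is characterized by
\[
R_Dg\in H_0^1(D),\qquad\la LR_Dg-g,z\ra=0\quad\forall\,z\in H_0^1(D).
\]

\subsection{Generalized Derivatives}

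\begin{definition}
Let $T\colon U\to V$ be locally Lipschitz continuous, and let $\D_T$ be the set of points where it is G\^ateaux differentiable. The set $\partial T(u)$ consists of all $\Xi\in\mathcal L(U,V)$ such that $T'(u_n)\to\Xi$ in the weak operator topology for some sequence $\D_T\ni u_n\to u$. The subset $\ds T(u)$ is defined in the same way with the strong operator topology.
\end{definition}

Strong and weak convergence of operators always refer to these two topologies.

\section{Properties of the Solution Operator}\label{sec:prop}

In this section, $M$ is a box, $\zeta\in V^*$, $y:=S_M(\zeta)$ and $\xi:=Ly-\zeta$. The radial, tangent and critical cones are
\[
T^0:=\{t(z-y)\mid t>0,\ z\in M\},\qquad T:=\overline{T^0},\qquad C=\mathcal C_M(\zeta):=T\cap\ker\xi .
\]
They are convex, and $\xi$ is nonnegative on $T$.

\subsection{The Critical Cone}

The density statement below is the classical polyhedricity of $M$, cf.\ \cite{Haraux,Mignot}. We include the proof because we need it for all boxes. No representation of $\xi$ by measures is required.

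\begin{lemma}\label{lem:cone}
The set $T^0\cap C$ is dense in $C$. There are unique quasi-open sets $P,N$ with
\begin{equation}\label{cone}
C=\{z\in V\mid z\le0\text{ q.e.\ outside }P,\ z\ge0\text{ q.e.\ outside }N\}.
\end{equation}
In particular, $C$ is a box. The sets $I=I_M(\zeta):=P\cap N$ and $J=J_M(\zeta):=P\cup N$ satisfy
\[
C\cap(-C)=H_0^1(I),\qquad\overline{C-C}=H_0^1(J).
\]
\end{lemma}

\begin{proof}
We claim that each $X\in\{T^0,T,C\}$ has the property
\begin{equation}\label{solid}
z\in X,\quad w\in V,\quad -z_-\le w\le z_+\quad\Longrightarrow\quad w\in X.
\end{equation}
For $T^0$, this follows from the definition of a box. If $T^0\ni z_n\to z$, then
\[
w_n:=\max\big(-(z_n)_-,\min(w,(z_n)_+)\big)
\]
lies in $T^0$ and tends to $w$, which proves the claim for $T$. If $z\in C$, then both $w$ and $z-w$ lie between $-z_-$ and $z_+$, hence in $T$. The nonnegative numbers $\la\xi,w\ra$ and $\la\xi,z-w\ra$ have sum zero, so $w\in C$.

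For $w=z\in C$, the functions $w_n$ also lie between $-z_-$ and $z_+$. Thus $w_n\in T^0\cap C$, which proves the density.

By \eqref{solid}, the sets $\{z\mid |z|\in C\}$ and $\{z\mid -|z|\in C\}$ are closed ideals. Write them as $H_0^1(P)$ and $H_0^1(N)$. Again by \eqref{solid}, $z\in C$ if and only if $z_+\in C$ and $-z_-\in C$. This is \eqref{cone}. The remaining assertions follow from Lemma~\ref{lem:cap}.
\end{proof}

\begin{remark}\label{rem:sets}
Under the assumptions of \cite{RU2}, compare \eqref{cone} with \cite[Lem.~3.7]{RU2}. It follows that $I$ is the inactive set, $\Omega\setminus J$ is the strictly active set, and $P$ and $N$ are the two domains of \cite[Thm.~6.2]{RU2} described in the introduction.
\end{remark}

\begin{lemma}\label{lem:IJ}
\begin{enumerate}
\item If $a,b\in M$, then $\min((a-y)_+,(y-b)_+)\in H_0^1(I)$. The functions $z\in V_+$ with $\pm z\in T^0$ form a dense subset of $H_0^1(I)_+$.
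\item A function $v\in V_+$ belongs to $H_0^1(J)$ if and only if $v\in\overline{\operatorname{span}}(M-M)$ and $\la\xi,w\ra=0$ for all $w\in V$ with $0\le w\le v$.
\end{enumerate}
\end{lemma}

\begin{proof}
ad 1.: If $\pm z\in T^0$, then $\la\xi,z\ra=0$, so $z\in C\cap(-C)=H_0^1(I)$. By \eqref{solid}, this applies to the stated minimum. Given $z\in H_0^1(I)_+$, choose $a_n,b_n\in T^0$ with $a_n\to z$ and $b_n\to-z$. Then $z_n:=\min((a_n)_+,(b_n)_-)$ tends to $z$, and $\pm z_n\in T^0$.

ad 2.: The conditions are necessary because $H_0^1(J)=\overline{C-C}$ is an ideal. Conversely, assume them and let $z\in M-y$. By \eqref{solid} and the hypothesis, $\min(v,z_+)$ and $-\min(v,z_-)$ belong to $C$, so they vanish q.e.\ outside $J$. Hence $z=0$ q.e.\ on $E:=\{v>0\}\setminus J$. This property passes to the closed span of $M-y$, which contains $v$. Therefore $\capa(E)=0$.
\end{proof}

\subsection{Directional Derivatives}

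The next lemma is the theorem of Mignot and Haraux in our setting.

\begin{lemma}\label{lem:dir}
If $0<t_n\to0$ and $k_n\to k$ in $V^*$, then $\eta_n:=(S_M(\zeta+t_nk_n)-y)/t_n$ converges to $\eta:=S_C(k)$ in $V$.
\end{lemma}

\begin{proof}
The sequence $(\eta_n)\subseteq T^0$ is bounded. For $z\in T^0\cap C$ and large $n$, testing with $y+t_nz$ gives
\[
\la L\eta_n-k_n,z-\eta_n\ra\ge\la\xi,\eta_n\ra/t_n\ge0.
\]
The choice $z=0$ shows $\la\xi,\eta_n\ra\to0$. Along any subsequence with $\eta_n\rightharpoonup\bar\eta$, we thus have $\bar\eta\in C$ and
\[
\alpha\limsup\|z-\eta_n\|^2\le\lim\la Lz-k_n,z-\eta_n\ra=\la Lz-k,z-\bar\eta\ra .
\]
By Lemma~\ref{lem:cone}, we may let $z\to\eta$. The right-hand side then tends to $\la L\eta-k,\eta-\bar\eta\ra\le0$.
\end{proof}

Since $C$ is a box, all constructions can be applied to $C$ in place of $M$. For $g\in V^*$ and $\eta=S_C(g)$, the new critical cone is
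\[
\mathcal C_C(g)=\overline{C+\R\eta}\cap\ker(L\eta-g).
\]
In particular, $\mathcal C_C(0)=C$.

\begin{lemma}\label{lem:second}
Let $g\in V^*$ and $\eta:=S_C(g)$.
\begin{enumerate}
\item We have $S_C(-g)=-\eta$ if and only if $R_Ig=R_Jg$. In this case $\eta=R_Ig$.
\item We have $I_C(g)=I\cup\{\eta\ne0\}$ and $J_C(g)\subseteq J$. Moreover, $R_Dg=\eta$ whenever $I_C(g)\subseteq D\subseteq J_C(g)$.
\end{enumerate}
\end{lemma}

\begin{proof}
ad 1.: If $S_C(-g)=-\eta$, then $\pm\eta\in C$, and both functionals $\pm(L\eta-g)$ are nonnegative on $C$. Thus $\eta\in H_0^1(I)$ and $L\eta-g$ vanishes on $H_0^1(J)$, that is, $\eta=R_Ig=R_Jg$. Conversely, if $w=R_Ig=R_Jg$, then $\pm w\in C$ and $Lw-g$ vanishes on $C$. Hence $S_C(\pm g)=\pm w$.

ad 2.: We have $\eta\pm z\in C$ for $z=|\eta|$ and for all $z\in H_0^1(I)_+$. Lemma~\ref{lem:IJ}, applied to $C$, gives $I\cup\{\eta\ne0\}\subseteq I_C(g)$. On the other hand, the elements of $\overline{C+\R\eta}$ are nonpositive q.e.\ on $\{\eta=0\}\setminus P$ and nonnegative q.e.\ on $\{\eta=0\}\setminus N$. So the elements of $H_0^1(I_C(g))$ vanish q.e.\ on $\{\eta=0\}\setminus I$, which is the reverse inclusion.

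Next, $\mathcal C_C(g)\subseteq H_0^1(J)$ gives $J_C(g)\subseteq J$. The last claim holds because $\eta\in H_0^1(I_C(g))$ and $L\eta-g$ vanishes on $H_0^1(J_C(g))$.
\end{proof}

By the first part, the failure of linearity is measured by the operator
\[
G_M(\zeta):=R_{J_M(\zeta)}-R_{I_M(\zeta)}\in\mathcal L(V^*,V).
\]

\section{Directional Mosco Convergence}\label{sec:mosco}

We impose the two conditions of Mosco convergence \cite{Mosco} on two different sequences of spaces.

\begin{definition}
For quasi-open sets $I_n\subseteq J_n$ and $I\subseteq J$, we write $(I_n,J_n)\rightsquigarrow(I,J)$ if
\begin{itemize}
\item[(M1)] $H_0^1(I)\subseteq\Li H_0^1(I_n)$,
\item[(M2)] $v\in H_0^1(J)$ whenever $H_0^1(J_n)\ni v_n\rightharpoonup v$ along a subsequence.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:sandwich}
Let $(I_n,J_n)\rightsquigarrow(I,J)$ and $I_n\subseteq D_n\subseteq J_n$. If $g\in V^*$ satisfies $R_Ig=R_Jg$, then $R_{D_n}g\to R_Ig$ in $V$.
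\end{lemma}

\begin{proof}
Choose $z_n\in H_0^1(I_n)$ with $z_n\to R_Ig$. The bounded sequence $e_n:=R_{D_n}g-z_n\in H_0^1(D_n)$ satisfies
\[
\alpha\|e_n\|^2\le\la g-Lz_n,e_n\ra .
\]
Its weak accumulation points lie in $H_0^1(J)$. The functionals $g-Lz_n$ converge in norm to $g-LR_Jg$, which vanishes on that space. Hence the right-hand side tends to zero.
\end{proof}

The following theorem is the key step. Its proof of (M2) refines the test of the residual against $|v_n|$ in \cite[Lem.~5.3]{RU2}. A truncation makes the term of order zero vanish exactly, so that the term of first order can be identified.

\begin{theorem}\label{thm:mosco}
Let $M$ be a box, $\zeta\in V^*$ and $C=\mathcal C_M(\zeta)$. If $\zeta_n=\zeta+t_nk_n$ with $0<t_n\to0$ and $k_n\to k$ in $V^*$, then
\[
(I_M(\zeta_n),J_M(\zeta_n))\rightsquigarrow(I_C(k),J_C(k)).
\]
\end{theorem}

\begin{proof}
We use the notation of Section~\ref{sec:prop} and mark the objects belonging to $\zeta_n$ by an index $n$. By Lemma~\ref{lem:dir},
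\[
y_n=y+t_n\eta_n,\qquad\xi_n=\xi+t_n\lambda_n,
\]
where $\eta_n\to\eta:=S_C(k)$ and $\lambda_n\to\lambda:=L\eta-k$ in norm.

ad (M1): The space $W:=\Li H_0^1(I_n)$ is a closed ideal. By Lemmas~\ref{lem:cap} and~\ref{lem:second}, it suffices to show $H_0^1(I)\subseteq W$ and $\eta\in W$. We apply the first part of Lemma~\ref{lem:IJ} at $\zeta_n$.

If $z\ge0$ and $y\pm z\in M$, then
\[
H_0^1(I_n)\ni\min\big((y+z-y_n)_+,(y_n-y+z)_+\big)\to z .
\]
Multiples of such $z$ are dense in $H_0^1(I)_+$, so $H_0^1(I)\subseteq W$.

Next let $z\in T^0$. For large $n$, we may take $a=y+t_nz$ and $b=y$. After division by $t_n$, we get
\[
H_0^1(I_n)\ni\min\big((z-\eta_n)_+,(\eta_n)_+\big)\to\min\big((z-\eta)_+,\eta_+\big).
\]
Letting $z\to2\eta\in T$ yields $\eta_+\in W$. Exchanging $a$ and $b$ gives $\min(\eta_-,(\eta-z)_+)\in W$, and hence $\eta_-\in W$.

ad (M2): Let $H_0^1(J_n)\ni v_n\rightharpoonup v$ along a subsequence. Passing to absolute values, we may assume $v_n,v\ge0$. All $v_n$, and hence $v$, lie in $\overline{\operatorname{span}}(M-M)$. Fix $w\in V$ with $0\le w\le v$ and set $w_n:=\min(v_n,w)$. Then $w_n\in H_0^1(J_n)$ and $w_n\rightharpoonup w$, and we have
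\begin{equation}\label{split}
0=\la\xi_n,w_n\ra=\la\xi,w_n\ra+t_n\la\lambda_n,w_n\ra .
\end{equation}
In the limit, $\la\xi,w\ra=0$. As $w$ was arbitrary, Lemma~\ref{lem:IJ} gives $v\in H_0^1(J)=\overline{\operatorname{span}}(C-C)$.

Since $0\le w_n\le v$, it now follows that $\la\xi,w_n\ra=0$ for every $n$. So \eqref{split} reduces to $\la\lambda_n,w_n\ra=0$, and we obtain $\la\lambda,w\ra=0$. Lemma~\ref{lem:IJ}, applied to the box $C$ at $k$, shows $v\in H_0^1(J_C(k))$.
\end{proof}

\begin{corollary}\label{cor:mosco}
Let $M$ be a box and $\zeta_n\to\zeta$ in $V^*$.
\begin{enumerate}
\item We have $(I_M(\zeta_n),J_M(\zeta_n))\rightsquigarrow(I_M(\zeta),J_M(\zeta))$.
\item If $(\zeta_n-\zeta)/t_n\to k$ with $0<t_n\to0$, then $G_M(\zeta_n)k\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
For 1., apply the theorem with $t_n=\|\zeta_n-\zeta\|^{1/2}+1/n$ and $k=0$. For 2., Lemma~\ref{lem:second} gives $R_{I_C(k)}k=R_{J_C(k)}k$. By Lemma~\ref{lem:sandwich}, both $R_{I_M(\zeta_n)}k$ and $R_{J_M(\zeta_n)}k$ converge to this element.
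\end{proof}

\subsection{Generic G\^ateaux Differentiability}

Since $U$ need not be separable, we cannot appeal to Rademacher's theorem. We use a category argument instead.

\begin{theorem}\label{thm:gateaux}
The operator $S_f$ is locally Lipschitz continuous and has the directional derivatives $S_f'(u;h)=S_{\mathcal C_K(f(u))}(f'(u)h)$. We have $u\in\D_{S_f}$ if and only if $G_K(f(u))f'(u)=0$, and then
\[
S_f'(u)=R_{I_K(f(u))}f'(u).
\]
The set $\D_{S_f}$ is residual in $U$.
\end{theorem}

\begin{proof}
All but the last assertion follow from the Lipschitz continuity of $S_K$ and Lemmas~\ref{lem:dir} and~\ref{lem:second}. Let $(z_j)$ be dense in $V$. By Corollary~\ref{cor:mosco}, the functions
\[
u\mapsto\dist\big(z_j,H_0^1(I_K(f(u)))\big),\qquad u\mapsto\dist\big(z_j,H_0^1(J_K(f(u)))\big)
\]
are upper and lower semicontinuous, respectively. By Baire's theorem, their common points of continuity form a residual set. Let $u$ be such a point, let $h\in U$ and set $u_n:=u+h/n$.

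Let $D_n,D$ stand either for $I_K(f(u_n)),I_K(f(u))$ or for $J_K(f(u_n)),J_K(f(u))$. Let $\Pi_n,\Pi$ be the orthogonal projections onto $H_0^1(D_n),H_0^1(D)$. The convergence of the distances gives $\|\Pi_nz\|\to\|\Pi z\|$ for all $z\in V$. Since $\|\Pi_nz\|^2=(\Pi_nz,z)$, polarization yields $\Pi_n\to\Pi$ weakly, and therefore strongly. This proves (M1) for $(D_n,D_n)$ and $(D,D)$. If $H_0^1(D_n)\ni v_n\rightharpoonup v$, then $(v,z)=\lim(v_n,\Pi_nz)=(v,\Pi z)$ for all $z$, which proves (M2). By Lemma~\ref{lem:sandwich}, $R_{D_n}\to R_D$ strongly. Consequently,
\[
G_K(f(u))f'(u)h=\lim_{n\to\infty}G_K(f(u_n))f'(u)h=0,
\]
where the last equality is the second part of Corollary~\ref{cor:mosco}.
\end{proof}

\section{Generalized Derivatives for Arbitrary Control Operators}\label{sec:main}

From now on, $u\in U$ is fixed, and $C,P,N,I,J$ belong to $M=K$ and $\zeta=f(u)$. We set
\[
B:=f'(u),\qquad\Psi:=S_f'(u;\cdot)=S_C\circ B,\qquad D(h):=I\cup\{\Psi(h)\ne0\}=I_C(Bh).
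\]
The map $\Psi$ is itself the solution operator of a problem \eqref{BOP}, with $C$ and $B$ in place of $K$ and $f$. By Theorem~\ref{thm:gateaux}, $\D_\Psi$ is residual and
\begin{equation}\label{psi}
\Psi'(h)=R_{D(h)}B=R_{J_C(Bh)}B\qquad\text{for }h\in\D_\Psi .
\end{equation}
By positive homogeneity, $\Psi'(th)=\Psi'(h)$ for $t>0$. Hence $\ds\Psi(0)$ is the set of all strong limits of sequences of operators \eqref{psi}. Theorem~\ref{thm:gateaux} and the continuity of $f'$ also give
\begin{equation}\label{freeze}
\|S_f'(v)-R_{I_K(f(v))}B\|_{\mathcal L(U,V)}\to0\qquad\text{as }\D_{S_f}\ni v\to u .
\end{equation}

\begin{lemma}\label{lem:ray}
Let $h\in\D_\Psi$. If $u_n\in\D_{S_f}$ and $(u_n-u)/t_n\to h$ with $0<t_n\to0$, then $S_f'(u_n)\to\Psi'(h)$ strongly. In particular, $\Psi'(h)\in\ds S_f(u)$.
\end{lemma}

\begin{proof}
We have $(f(u_n)-f(u))/t_n\to Bh$, so Theorem~\ref{thm:mosco} applies with $k=Bh$. By \eqref{psi}, every $g\in BU$ satisfies the hypothesis of Lemma~\ref{lem:sandwich} for the limit pair. Thus $R_{I_K(f(u_n))}B\to\Psi'(h)$ strongly, and \eqref{freeze} gives the first claim. For the second, choose $u_n\in\D_{S_f}$ within distance $n^{-2}$ of $u+h/n$.
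\end{proof}

\begin{lemma}\label{lem:closed}
Suppose that $R_{D_j}B\in\ds S_f(u)$ for all $j$. If $R_{D_j}B\to\Xi$ strongly, then $\Xi\in\ds S_f(u)$. If the convergence is weak, then $\Xi\in\partial S_f(u)$.
\end{lemma}

\begin{proof}
Since $V^*$ is separable, there is a dense sequence $(g_i)$ in $BU$. By \eqref{freeze}, we find $u_j\in\D_{S_f}$ with
\[
\|u_j-u\|\le1/j,\qquad\|(R_{I_K(f(u_j))}-R_{D_j})g_i\|\le1/j\quad\text{for }i\le j.
\]
The operators $R_D$ are uniformly bounded. Using \eqref{freeze} once more, we conclude that $S_f'(u_j)-R_{D_j}B\to0$ strongly.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $u\in U$ be arbitrary.
\begin{enumerate}
\item For every $h$ in the residual set $\D_\Psi$, we have $R_{D(h)}B\in\ds S_f(u)$. For every $h\in U$, in particular for $h=0$,
\[
\ds\Psi(h)\subseteq\ds S_f(u)\qquad\text{and}\qquad\partial\Psi(h)\subseteq\partial S_f(u).
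\]
\item Let $(h_j)_{j\ge1}$ be any finite or infinite sequence in $U$ such that the span of the $Bh_j$ is dense in $BU$. Starting from $C_0:=C$, define
\[
\eta_j:=S_{C_{j-1}}(Bh_j),\qquad C_j:=\overline{C_{j-1}+\R\eta_j}\cap\ker(L\eta_j-Bh_j),
\]
and let
\begin{equation}\label{domain}
D:=I\cup\bigcup_{j}\{\eta_j\ne0\}.
\end{equation}
Then $R_DB\in\ds S_f(u)$, and $R_DBh_j=\eta_j$ for all $j$. In particular, $R_DBh_1=S_f'(u;h_1)$.
\item Every element of $\ds S_f(u)$ has the form $R_DB$ with $I\subseteq D\subseteq J$.
\end{enumerate}
\end{theorem}

Sequences as in the second part exist for every prescribed $h_1$, because $BU$ is separable.

\begin{proof}
ad 1.: The first claim is Lemma~\ref{lem:ray}. The elements of $\ds\Psi(h)$ and $\partial\Psi(h)$ are strong and weak limits, respectively, of operators \eqref{psi}. So the inclusions follow from Lemma~\ref{lem:closed}.

ad 2.: A finite sequence can be continued by zeros without changing $D$. We have $C_j=\mathcal C_{C_{j-1}}(Bh_j)$. Set $I_0:=I$, $J_0:=J$, $I_j:=I_{C_{j-1}}(Bh_j)$ and $J_j:=J_{C_{j-1}}(Bh_j)$. Lemma~\ref{lem:second} gives
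\[
I_j=I_{j-1}\cup\{\eta_j\ne0\}\subseteq J_j\subseteq J_{j-1}.
\]
Hence $D=\bigcup_jI_j$ is quasi-open and satisfies $I_i\subseteq D\subseteq J_i$ for all $i$. By the same lemma, $R_DBh_i=\eta_i$.

The solution operators $\Psi_j:=S_{C_j}\circ B$ satisfy $\Psi_j=\Psi_{j-1}'(h_j;\cdot)$. We apply the first part to each of $\Psi_{j-1},\dots,\Psi_0$ and to $S_f$. For all $h\in U$, this yields
\[
\ds\Psi_j(h)\subseteq\ds\Psi_{j-1}(h_j)\subseteq\dots\subseteq\ds\Psi_0(h_1)\subseteq\ds S_f(u).
\]
Choose $h\in\D_{\Psi_j}$ and put $D_j:=I_{C_j}(Bh)$. Then $R_{D_j}B=\Psi_j'(h)\in\ds S_f(u)$ and $I_j\subseteq D_j\subseteq J_j$. For $i\le j$, it follows that $I_i\subseteq D_j\subseteq J_i$, and so
\[
R_{D_j}Bh_i=\eta_i=R_DBh_i .
\]
By density and uniform boundedness, $R_{D_j}B\to R_DB$ strongly. Lemma~\ref{lem:closed} gives $R_DB\in\ds S_f(u)$.

ad 3.: Let $\D_{S_f}\ni u_n\to u$ and $S_f'(u_n)\to\Xi$ strongly. Put $D_n:=I_K(f(u_n))$, so that $R_{D_n}B\to\Xi$ strongly by \eqref{freeze}. By Lemma~\ref{lem:cap}, we can write $\Li H_0^1(D_n)=H_0^1(D)$, and Corollary~\ref{cor:mosco} shows $I\subseteq D\subseteq J$. For $h\in U$, we have $\Xi h\in H_0^1(D)$. Each $z\in H_0^1(D)$ is a limit of functions $z_n\in H_0^1(D_n)$, whence
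\[
\la L\Xi h-Bh,z\ra=\lim\la LR_{D_n}Bh-Bh,z_n\ra=0 .
\]
Thus $\Xi=R_DB$.
\end{proof}

\begin{remark}\label{rem:sharp}
The problem with solution operator $\Psi$ has at $0$ the same data $(L,P,N,B)$ as \eqref{BOP} has at $u$. So $\ds\Psi(0)$ is exactly the intersection of the sets $\ds S_f(u)$ over all problems with these data. The same holds with $\partial$ in place of $\ds$.
\end{remark}

\subsection{The Role of Monotonicity}

We now recover \cite[Thm.~6.2]{RU2} for arbitrary obstacles, from a condition on $f'$ at the single point $u$. This condition holds in the setting of \cite{RU2}. There, $B$ maps the positive cone of the embedded space to nonnegative functionals, and that cone spans a dense subspace of $U$.

\begin{corollary}\label{cor:mono}
Let $L$ be strictly T-monotone, that is, $\la Lz,z_+\ra>0$ whenever $z_+\ne0$. Suppose that the nonnegative functionals in $BU$ span a dense subspace of $BU$. Then $R_PB$ and $R_NB$ belong to $\ds S_f(u)$.
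\end{corollary}

\begin{proof}
Let $g\in V^*$ be nonnegative and $\eta:=S_C(g)$. Testing with $\eta_+\in C$ gives $\la L(-\eta),(-\eta)_+\ra\le-\la g,\eta_-\ra\le0$, so $\eta\ge0$. In the same way, $R_Pg\ge0$. Both functions lie in $H_0^1(P)_+\subseteq C\cap H_0^1(P)$ and thus solve the variational inequality on $H_0^1(P)_+$. Hence $\eta=R_Pg$.

It follows that $H_0^1(P)_+\subseteq\mathcal C_C(g)$, and that all elements of $\mathcal C_C(g)$ are nonpositive q.e.\ outside $P$. So $\mathcal C_C(g)$ has the same set $P$ in \eqref{cone} as $C$.

Now choose $(h_j)$ in Theorem~\ref{thm:main} with $Bh_j\ge0$. By induction, $R_DBh_j=\eta_j=R_PBh_j$ for all $j$, and therefore $R_DB=R_PB$. Reversing all signs gives the claim for $N$.
\end{proof}

\begin{example}\label{ex:fail}
Let $\Omega=(0,3)$, $Ly=-y''$, $\psi=0$ and $\varphi=1$. Denote by $[a,b]\in V$ the piecewise affine function with nodal values $a$ at $1$ and $b$ at $2$. Then $L[a,b]=(2a-b)\delta_1+(2b-a)\delta_2$. At $\zeta=0$, we have $C=V_+$, $P=\Omega$ and $N=\emptyset$.

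For $U=\R$ and $f(u)=u(\delta_1-\delta_2)$, one checks that $S_f(u)=[u_+/2,u_-/2]$ near $0$. Hence
\[
\partial S_f(0)=\{[\tfrac12,0],[0,-\tfrac12]\},\qquad\text{whereas}\qquad R_PB=[\tfrac13,-\tfrac13],\quad R_NB=0 .
\]
For the objective $y(1)-y(2)$, the reduced objective is the smooth function $u/2$ near $0$. The domains $P$ and $N$ produce the false subgradients $2/3$ and $0$.

For $f(u)=u(\delta_1+\delta_2)$, we get $S_f(u)=u_+[1,1]$ near $0$. Here $R_DB\in\partial S_f(0)$ forces $D=\Omega$ or $D\cap\{1,2\}=\emptyset$. For the first control operator, these domains give $[\frac13,-\frac13]$ and $0$. So no domain is correct for both.
\end{example}

\section{The Entire Generalized Differential}\label{sec:entire}

Terms of higher order in $f$ can create further generalized derivatives. Equality in \eqref{incl} therefore needs a hypothesis.

\begin{example}
In the setting of Example~\ref{ex:fail}, let $U=\R^2$ and
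\[
f(u)=u_1(\delta_1+\delta_2)+u_2^2(\delta_1-\delta_2).
\]
At $u=0$, the set $\partial\Psi(0)$ consists of $0$ and $h\mapsto h_1[1,1]$. For small $u$ with $3|u_1|<u_2^2$, the solution is $[(u_1+u_2^2)/2,0]$, with residual $\frac12(u_2^2-3u_1)\delta_2$. Thus $\ds S_f(0)$ also contains $h\mapsto h_1[\frac12,0]$.
\end{example}

\subsection{Controls with a Unique Continuation Property}

For one obstacle, $L=-\Delta$ and $f=\operatorname{id}$, the following description is due to Rauls and Wachsmuth \cite[Thm.~4.3]{RW}. Theorem~\ref{thm:main} lets us obtain it for control operators whose range need not be dense.

\begin{theorem}\label{thm:trans}
Suppose that $q=0$ is the only solution of
\begin{equation}\label{UC}
q\in H_0^1(J),\qquad\la Lz,q\ra=0\quad\forall\,z\in H_0^1(I),\qquad B^*q=0 .
\end{equation}
Then $\ds S_f(u)=\ds\Psi(0)=\{R_DB\mid I\subseteq D\subseteq J\}$.
\end{theorem}

\begin{proof}
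Let $I\subseteq D\subseteq J$. By Theorem~\ref{thm:main}, it suffices to show $R_DB\in\ds\Psi(0)$.

We first construct $k\in V^*$ with $I_C(k)=J_C(k)=D$. Take $w_1,w_2\in V_+$ with $\{w_1>0\}=D\cap P$ and $\{w_2>0\}=D\cap N$. Then $\eta:=w_1-w_2\in C\cap H_0^1(D)$. Outside $I$, at most one of $w_1,w_2$ is nonzero, so $I\cup\{\eta\ne0\}=D$.

Let $Q:=\overline{C+H_0^1(D)}$. Its elements are nonpositive q.e.\ outside $P\cup D$ and nonnegative q.e.\ outside $N\cup D$. Hence $Q\cap(-Q)=H_0^1(D)$. Let $(\lambda_j)$ be dense in the cone of functionals that are nonnegative on $Q$, and set
\[
\lambda:=\sum_{j=1}^\infty\frac{2^{-j}\lambda_j}{1+\|\lambda_j\|},\qquad k:=L\eta-\lambda .
\]
Since $\lambda$ is nonnegative on $C$ and $\la\lambda,\eta\ra=0$, we have $S_C(k)=\eta$, and so $I_C(k)=D$. If $z\in Q\cap\ker\lambda$, then $\la\lambda_j,z\ra=0$ for all $j$, and the bipolar theorem gives $-z\in Q$. Therefore $\mathcal C_C(k)\subseteq Q\cap\ker\lambda\subseteq H_0^1(D)$, which shows $J_C(k)=D$.

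Now let $X:=LH_0^1(I)+H_0^1(J)^\perp\subseteq V^*$, where $\perp$ denotes the annihilator. Consider $x=Lw+r$ with $w\in H_0^1(I)$ and $r\in H_0^1(J)^\perp$. Since $C+w=C$ and $r$ vanishes on $C$, we have $S_C(g+x)=S_C(g)+w$ for all $g\in V^*$. By Lemma~\ref{lem:second}, $I_C(g+x)=I_C(g)$.

The solutions of \eqref{UC} form the annihilator of $BU+X$, so $BU+X$ is dense in $V^*$. As $\D_\Psi$ is dense in $U$, there are $h_n\in\D_\Psi$ and $x_n\in X$ with $Bh_n+x_n\to k$. Corollary~\ref{cor:mosco} for the box $C$ and Lemma~\ref{lem:sandwich} give
\[
\Psi'(h_n)=R_{I_C(Bh_n+x_n)}B\to R_DB\quad\text{strongly}.\qedhere
\]
\end{proof}

\begin{remark}
The hypothesis holds if $B$ has dense range. For $U=L^2(\omega)$ with $\omega\subseteq\Omega$ open and $B$ the extension by zero, it also holds in each of the following cases.
\begin{itemize}
\item $J\setminus I\subseteq\omega$. A solution $q$ of \eqref{UC} vanishes q.e.\ on $\omega$, so $q\in H_0^1(I)$, and coercivity gives $q=0$.
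\item $L=-\Delta$, $I$ is open, every component of $I$ meets $\omega$, and $J\setminus(I\cup\omega)$ has measure zero. Then $q$ is harmonic in $I$ and zero in $\omega$. So it vanishes in $I$, and thus almost everywhere.
\end{itemize}
\end{remark}

\subsection{Finitely Many Controls}

\begin{theorem}\label{thm:finite}
Let $U=\R^m$.
\begin{enumerate}
\item If $\Psi$ is G\^ateaux differentiable on $\R^m\setminus\{0\}$, then
\[
\partial S_f(u)=\ds S_f(u)=\ds\Psi(0)=\{R_{D(h)}B\mid |h|=1\}.
\]
\item Let $d\ge2$. There is a residual set $\mathcal G\subseteq\mathcal L(\R^m,V^*)$, depending only on $L$ and $C$, such that the hypothesis of the first part holds whenever $B\in\mathcal G$.
\end{enumerate}
\end{theorem}

The proof of the second part covers the exceptional set by Lipschitz graphs, as is done for singular sets of convex functions in \cite{Zajicek}. Corollary~\ref{cor:mosco} takes the place of convexity.

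\begin{proof}
ad 1.: By \eqref{psi} and Theorem~\ref{thm:main}, each of the four sets contains the next. It remains to show that, for $\D_{S_f}\ni u_n\to u$, a subsequence of $(S_f'(u_n))$ converges to some $\Psi'(h)$ with $|h|=1$. If $u_n=u$ infinitely often, then $\Psi=S_f'(u)$ is linear and any $h$ will do. Otherwise, a subsequence of $(u_n-u)/|u_n-u|$ converges, and Lemma~\ref{lem:ray} applies.

ad 2.: Let $\mathcal F$ be the countable family of $m$-dimensional subspaces of $V^*$ spanned by elements of a fixed countable dense set. For $F\in\mathcal F$ and $l\in\mathbb N$, define
\[
Z_{F,l}:=\overline{\{k\in V^*\mid\|G_C(k)g\|\ge\|g\|/l\ \ \forall\,g\in F\}} .
\]

\emph{Step 1: Every $k$ with $I_C(k)\ne J_C(k)$ lies in some $Z_{F,l}$.}
The set $E:=J_C(k)\setminus I_C(k)$ has positive capacity. Points have capacity zero because $d\ge2$. By countable subadditivity, infinitely many points of $\Omega$ therefore have the property that each of their neighborhoods meets $E$ in a set of positive capacity. Choose $m$ such points $x_i$, and functions $\chi_i\in C_c^\infty(\Omega)$ with disjoint supports and $\chi_i=1$ near $x_i$. Let $w\in V_+$ satisfy $\{w>0\}=J_C(k)$.

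Every nontrivial linear combination $z$ of the functions $\chi_iw$ lies in $H_0^1(J_C(k))$, but not in $H_0^1(I_C(k))$. Hence
\[
G_C(k)Lz=z-R_{I_C(k)}Lz\ne0 .
\]
So $G_C(k)$ is injective on an $m$-dimensional subspace. After a small perturbation of a basis, this subspace belongs to $\mathcal F$, and the claim follows.

\emph{Step 2: Let $Z=Z_{F,l}$, and let $\Sigma=\{h\in[-1,1]^m\mid h_i=\sigma\}$ with $\sigma=\pm1$ be a face of the cube. Then $\mathcal B:=\{A\in\mathcal L(\R^m,V^*)\mid A\Sigma\cap Z\ne\emptyset\}$ is nowhere dense.}
The set $\mathcal B$ is closed because $\Sigma$ is compact. Fix any $A\in\mathcal L(\R^m,V^*)$ and put
\[
\Gamma:=\{(h,g)\in\Sigma\times F\mid Ah+g\in Z\}.
\]
We claim that for each $(h,g)\in\Gamma$ there is $r\in\mathbb N$ with
\begin{equation}\label{graph}
\|g'-g\|\le r|h'-h|\quad\text{for all }(h',g')\in\Gamma\text{ within distance }1/r\text{ of }(h,g).
\end{equation}
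Otherwise, there are $(h^n,g^n)\to(h,g)$ in $\Gamma$ with $t_n:=\|g^n-g\|>n|h^n-h|$. Along a subsequence, $(g^n-g)/t_n\to e\in F$ with $\|e\|=1$. By the definition of $Z$, there are $k_n$ within distance $t_n^2$ of $Ah^n+g^n$ such that $\|G_C(k_n)e\|\ge1/l$. But $(k_n-Ah-g)/t_n\to e$, so Corollary~\ref{cor:mosco} gives $G_C(k_n)e\to0$. This contradiction proves \eqref{graph}.

Sort the points of $\Gamma$ by $r$, and divide each class into countably many sets of diameter at most $1/r$. On each of these sets, $g$ is a Lipschitz function of $h$. Since $\dim\Sigma=m-1<\dim F$, the projection of $\Gamma$ to $F$ has Lebesgue measure zero. Thus there are arbitrarily small $g\in F$ with $(A\Sigma+g)\cap Z=\emptyset$. For these $g$, the operator $h\mapsto Ah+\sigma h_ig$ does not belong to $\mathcal B$.

\emph{Step 3.} Let $\mathcal G$ be the complement of the union of the countably many sets $\mathcal B$. For $B\in\mathcal G$, Step~1 gives $I_C(Bh)=J_C(Bh)$ for all $h$ on the boundary of the cube. By Theorem~\ref{thm:gateaux} and homogeneity, $\R^m\setminus\{0\}\subseteq\D_\Psi$.
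\end{proof}

\section{Consequences for Optimal Control}\label{sec:cons}

\subsection{Clarke Subgradients from an Adjoint Equation}

Let $\Phi\colon V\times U\to\R$ be continuously differentiable, and let $\hat\Phi:=\Phi(S_f(\cdot),\cdot)$. We write $\Phi_y,\Phi_u$ for the partial derivatives at $(S_f(u),u)$. Given $D$, let $q_D$ solve
\[
q_D\in H_0^1(D),\qquad\la Lz,q_D\ra=\la\Phi_y,z\ra\quad\forall\,z\in H_0^1(D),
\]
and set $\gamma_D:=B^*q_D+\Phi_u\in U^*$.

\begin{corollary}\label{cor:adj}
For $D$ as in \eqref{domain}, the functional $\gamma_D$ belongs to Clarke's subdifferential $\partial_C\hat\Phi(u)$ and satisfies $\la\gamma_D,h_1\ra=\hat\Phi'(u;h_1)$. In the situation of the first part of Theorem~\ref{thm:finite},
\[
\partial_C\hat\Phi(u)=\operatorname{conv}\{\gamma_{D(h)}\mid|h|=1\}.
\]
\end{corollary}

\begin{proof}
For every $D$ and $h$, we have $\la Bh,q_D\ra=\la LR_DBh,q_D\ra=\la\Phi_y,R_DBh\ra$. Thus $\gamma_D=(R_DB)^*\Phi_y+\Phi_u$. For $D$ as in \eqref{domain}, Theorem~\ref{thm:main} gives the identity for $h_1$. It also shows that $\gamma_D$ is the weak-$*$ limit of G\^ateaux derivatives $\hat\Phi'(u_n)\in\partial_C\hat\Phi(u_n)$ with $u_n\to u$. Such limits belong to $\partial_C\hat\Phi(u)$ by \cite[Prop.~2.1.5]{Clarke}.

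If $U=\R^m$, then the complement of $\D_{S_f}$ is a null set, by Rademacher's theorem for maps into Hilbert spaces \cite[Ch.~6]{BL}. So $\partial_C\hat\Phi(u)$ is the convex hull of all limits of $\hat\Phi'(u_n)$ with $\D_{S_f}\ni u_n\to u$, see \cite[Thm.~2.5.1]{Clarke}. By the proof of Theorem~\ref{thm:finite}, these limits are exactly the $\gamma_{D(h)}$ with $|h|=1$.
\end{proof}

\subsection{Nonlinear State Operators}

Let $U_0\subseteq U$ be open. Let $\mathcal A\colon V\times U_0\to V^*$ be continuously Fr\'echet differentiable, with $\la\mathcal A_y(y,v)z,z\ra\ge\alpha\|z\|^2$ for all $y,z\in V$ and $v\in U_0$. Then $\mathcal A(\cdot,v)$ is continuous and strongly monotone, so
\[
y\in K,\qquad\la\mathcal A(y,v),z-y\ra\ge0\quad\forall\,z\in K
\]
has a unique solution $Y(v)$, see \cite[Ch.~III]{KS}. An example is the control of a diffusion coefficient, where $\mathcal A(y,v)=-\operatorname{div}(v\nabla y)-g$, $U=L^\infty(\Omega)$ and $U_0=\{v\mid\operatorname{ess\,inf}v>\alpha\}$.

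\begin{corollary}
Let $u\in U_0$ and $y:=Y(u)$. Theorems~\ref{thm:main}, \ref{thm:trans} and~\ref{thm:finite} and Corollary~\ref{cor:adj} hold for $Y$ in place of $S_f$, with
\[
L:=\mathcal A_y(y,u),\qquad B:=-\mathcal A_u(y,u),\qquad\zeta:=Ly-\mathcal A(y,u).
\]
\end{corollary}

\begin{proof}
The proofs use only three properties of the locally Lipschitz map $S_f$ itself. It equals $S_K\circ f$ with $f$ differentiable at $u$, the set $\D_{S_f}$ is dense near $u$, and \eqref{freeze} holds. We verify these properties for $Y$.

Strong monotonicity gives $\alpha\|Y(v)-Y(w)\|\le\|\mathcal A(Y(w),v)-\mathcal A(Y(w),w)\|$, so $Y$ is locally Lipschitz continuous. For $w\in U_0$, set
\[
L_w:=\mathcal A_y(Y(w),w),\quad B_w:=-\mathcal A_u(Y(w),w),\quad f_w(v):=L_wY(v)-\mathcal A(Y(v),v).
\]
The map $f_w$ is continuous, and it is Fr\'echet differentiable at $w$ with derivative $B_w$. Moreover, $Y$ is the solution operator of \eqref{BOP} for the data $L_w,f_w$. The residual at $v$ is $\mathcal A(Y(v),v)$. Hence the associated sets $I_v$ and $J_v$ do not depend on $w$.

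The proof of Theorem~\ref{thm:gateaux} needs only the continuity of $f$ and its differentiability at the point under examination. Using $L_w,f_w$ at the point $w$, we find that $\D_Y$ is residual in $U_0$, and that $Y'(w)=R^w_{I_w}B_w$ for $w\in\D_Y$. Here $R^w_D$ is the Dirichlet solution operator for $L_w$. Finally, $R_D^w-R_D=R^w_D(L-L_w)R_D$ has norm at most $\alpha^{-2}\|L-L_w\|$. Since $L_w\to L$ and $B_w\to B$ as $w\to u$, we obtain \eqref{freeze} with $f=f_u$.
\end{proof}

\end{document}
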